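\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{An Elementary Convergence Proof for Distributed Gradient Descent with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the algorithm of Rikos, Jiang, Charalambous and Johansson, which minimizes a sum of smooth, strongly convex costs over a directed network by alternating local gradient steps with finite-time quantized averaging. We give a short proof of their convergence theorem, with its original parameter ranges and constants, and we prove every property of the averaging protocol that it needs. Specifically, (i) the protocol stops because two monotone quantities must be constant on a recurrent class, and (ii) its output is common to all nodes, so that an optimization step is controlled by a single secant slope. The argument also removes two of the three error terms in the theorem.
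\end{abstract}

\noindent\textbf{Keywords:} Gradient descent, quantized averaging, digraphs, distributed stopping.

\section{Introduction}

In distributed optimization, $n$ nodes with private costs $f_1,\dots,f_n$ exchange messages with their neighbors in order to solve
\begin{equation}\label{problem}
\min_x\; F(x)=\sum_{i=1}^n f_i(x).
\end{equation}
Over digital links these messages must be quantized. In \citet{source}, the authors propose Quantized Averaged Gradient Descent (QuAGD), in which each local gradient step is followed by a randomized integer averaging protocol (FAQuA). Their main theorem asserts linear convergence to a neighborhood of the minimizer. They take the accuracy of FAQuA as known, bound the disagreement between the nodes and its effect on the gradients, and omit the remainder of the proof.

The averaging protocol has its own history. In \citet{kashyap}, the authors prove that integer gossip on undirected graphs converges, using the variance as a Lyapunov function. In \citet{splitting}, the authors introduce the splitting scheme behind FAQuA and describe it by randomly walking tokens. Their analysis is quantitative: it starts from a lower bound on the probability that a token reaches a given node, and yields a success probability in terms of the total initial error. That scheme has no stopping test.

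Several later works analyze the optimization step. In \citet{online}, the authors view it as an inexact projected gradient step on the product space of all the estimates. This is the shortest analysis known to us. It imports both the convergence of the protocol and a contraction theorem. Moreover, its rate depends on the worst local curvature constants, so it does not give the theorem considered here (see Section~\ref{sec:example}). In \citet{extended}, the authors of QuAGD report complete proofs for a variant with a mid-rise quantizer and a wider range of step sizes; we have not compared our argument with those proofs. In \citet{momentum}, the authors add Nesterov momentum. They use the exact agreement of the nodes, which they state as a proposition and attribute to earlier work.

\medskip\noindent
\textbf{Main Contributions.}
We prove the theorem of \citet{source} directly from the definition of the algorithm.
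\begin{itemize}
\item One lemma gives termination, agreement and accuracy of FAQuA, including its stopping test. It requires no probability estimate.
\item The theorem then follows in a few lines, without disagreement bounds, gradient error bounds, projections or the co-coercivity inequality.
\end{itemize}
We borrow the tokens from \citet{splitting} and the sum of squares from \citet{kashyap}. Exact agreement and the inexact gradient viewpoint appear in \citet{online} and \citet{momentum}, and the contraction of a gradient step is classical \citep{polyak}. Our contribution is the termination argument and the resulting short, complete proof.

\section{Notation and Background}\label{sec:background}

\noindent\textbf{Notation.}
Floor and ceiling are written $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$. The estimate of node $v_i$ at step $k$ is $x_i^{[k]}$, and $\hat x^{[k]}=\frac1n\sum_i x_i^{[k]}$. For a step size $\alpha$ we put $\hat\alpha=\alpha/n$.

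\medskip\noindent\textbf{Graph Theory.}
The network is a digraph $\mathcal G$ on nodes $v_1,\dots,v_n$, with $n\ge2$. The set $\mathcal N_j^+$ consists of the nodes to which $v_j$ can transmit.

\medskip\noindent\textbf{Synchronous max/min-Consensus.}
In a round of max-consensus, each node replaces its value by the largest value held by itself or an in-neighbor. The global maximum advances one edge per round. Hence all nodes hold it after $D$ rounds if $D$ is at least the diameter. The same is true of minima.

\medskip\noindent\textbf{Finite Markov Chains.}
With probability one, a finite Markov chain enters a closed communicating (i.e., recurrent) class $\mathcal C$ and visits all of its states \citep[Chapter~1]{norris}. These states are reachable from one another, so \emph{a function that never increases along the transitions of $\mathcal C$ is constant on $\mathcal C$}.

\section{Problem Formulation}

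Node $v_j$ knows only its own cost $f_j$ and may transmit only integers. The nodes seek the minimizer $x^*$ of the unconstrained problem \eqref{problem}. The estimates and the quantizer of \citet{source} are scalar, and we work in that setting. Remark~\ref{rem:vector} covers $x\in\mathbb R^p$.

\section{Distributed Optimization with Finite-Time Quantized Averaging}

We keep the three assumptions of \citet{source}.

\begin{assum}\label{a1}
The digraph $\mathcal G$ is strongly connected.
\end{assum}

\begin{assum}\label{a2}
Each $f_j$ is $\mu_j$-strongly convex, with $\mu_j>0$, and has an $L_j$-Lipschitz gradient.
\end{assum}

\begin{assum}\label{a3}
The nodes share an integer upper bound $D$ on the diameter and a quantization level $\Delta>0$.
\end{assum}

By Assumption~\ref{a2}, $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, where $\mu=\sum_i\mu_i$ and $L=\sum_iL_i$. In particular, $x^*$ exists, is unique, and satisfies $\nabla F(x^*)=0$.

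\subsection{The QuAGD Algorithm}

\noindent\textbf{Algorithm 1 (QuAGD).}
For $k=0,1,2,\dots$, node $v_j$ computes $\xi_j=x_j^{[k]}-\alpha\nabla f_j(x_j^{[k]})$, runs Algorithm~1a with input $\xi_j$, and takes the output as $x_j^{[k+1]}$.

\medskip\noindent\textbf{Algorithm 1a (FAQuA).}
Node $v_j$ starts with two \emph{tokens}, each of value $a_j=\lfloor\xi_j/\Delta\rfloor$, and with $r_j=a_j$. In round $\lambda=1,2,\dots$ it acts as follows.
\begin{enumerate}
\item If $\lambda\equiv1\pmod D$, it sets $M_j=\lceil r_j\rceil$ and $m_j=\lfloor r_j\rfloor$.
\item It performs one round of max-consensus on $M_j$ and of min-consensus on $m_j$.
\item If it holds only one token, it keeps it. Otherwise it \emph{splits}: it sets $r_j$ to the mean of its tokens, and replaces them by equally many tokens with the same sum and with values in $\{\lfloor r_j\rfloor,\lceil r_j\rceil\}$. It keeps a smallest one, and sends each of the others to a node of $\mathcal N_j^+\cup\{v_j\}$ chosen independently and uniformly.
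\item It collects the tokens sent to it.
\item If $\lambda\equiv0\pmod D$ and $M_j-m_j\le1$, it outputs $m_j\Delta$ and stops.
\end{enumerate}

In the notation of \citet{source}, the mass variables $y_j$ and $z_j$ are the sum and the number of the tokens at $v_j$, and $r_j=y_{j,(s)}/z_{j,(s)}$.\footnote{Step 3 follows the verbal description in Section~4.1 of that paper. Its pseudocode has a misprint: Step~5.3c hands out the remainder without deducting it from the retained mass. Inserting the deduction makes a node keep a largest token. Our proof covers that rule too, by reversing the order of the values in the termination argument. The transmission in Initialization Step~4 enters none of the updates, and we leave it out.}
Note that, between rounds, $v_j$ always holds a token of value $\lfloor r_j\rfloor$. Thus a node that receives a token splits in the next round.

\subsection{Convergence of Algorithm 1}

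\begin{lemma}\label{lem}
With probability one, all nodes stop Algorithm~1a in the same round and with the same output $x$. This output satisfies
\begin{equation}\label{accuracy}
0\le\frac1n\sum_{j=1}^n\xi_j-x<2\Delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Agreement.} Let $m=\min_j\lfloor r_j\rfloor$ and $M=\max_j\lceil r_j\rceil$. During each block of $D$ rounds, all nodes learn the values that $m$ and $M$ had at the start of the block. They therefore stop together, after the first block that starts with $M\le m+1$, and all output the corresponding $x=m\Delta$.

\emph{Accuracy.} After any round, every token comes from the latest split of some node, so its value lies in $[m,M]$. The values lie in $[m,M]$ initially as well. Splits preserve the mean $\bar a=\frac1n\sum_ja_j$ of the tokens, so $M\le m+1$ implies $0\le\bar a\Delta-m\Delta\le\Delta$. Adding $0\le\frac1n\sum_j\xi_j-\bar a\Delta<\Delta$ gives \eqref{accuracy}.

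\emph{Termination.} Let the rounds continue forever. The token values at each node and the numbers $r_j$ form a Markov chain. It is finite, because the values are integers in $[\min_ja_j,\max_ja_j]$ and each $r_j$ is a mean of at most $2n$ such integers. Let $\mathcal C$ be the recurrent class that it enters. Then:
\begin{enumerate}
\item[(i)] \emph{In $\mathcal C$, tokens at the same node differ by at most one, so a split changes no values.} Indeed, a split amounts to repeatedly replacing two values $s\ge t+2$ by $s-1$ and $t+1$. Each replacement strictly lowers the sum of the squares of all tokens. This sum never increases, so it is constant on $\mathcal C$.
\item[(ii)] \emph{Each $\lfloor r_j\rfloor$ has a constant value $b_j$ on $\mathcal C$.} Indeed, by (i), a split resets $\lfloor r_j\rfloor$ to the smallest value at $v_j$. One of the values there is the old $\lfloor r_j\rfloor$, so $\lfloor r_j\rfloor$ never increases.
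\end{enumerate}
Consider a state of $\mathcal C$ in which $v_i$ holds at least two tokens, and let $t$ be their largest value. Take a path from $v_i$ to any node $v_j$. With positive probability, the nodes on the path split in turn, each passing a largest token to the next. Then $v_j$ holds a token of value at least $t$ together with one of value $b_j$. By (i),
\begin{equation}\label{path}
t\le b_j+1\qquad\text{for every } j.
\end{equation}
There are $2n$ tokens, so some node always holds at least two, and the same routing shows that every node does so in some state of $\mathcal C$. Hence, with probability one, every node eventually splits within $\mathcal C$. From then on, each $\lceil r_i\rceil$ is a value $t$ as in \eqref{path}. Thus $M\le m+1$, and the next block ends the protocol.
\end{proof}

We now state and prove Theorem~1 of \citet{source}, in its corrected arXiv form. As in the analysis there, $k\ge1$; the step $k=0$ is discussed in Remark~\ref{rem:first}.

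\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let
\[
\frac{n(\mu+L)}{4\mu L}<\alpha<\frac{2n}{\mu+L},\qquad
0<\delta<\frac{n[4\alpha\mu L-n(\mu+L)]}{2\alpha[n(\mu+L)-2\alpha\mu L]} .
\]
With probability one, every step of Algorithm~1 terminates and, for all $k\ge1$,
\begin{equation}\label{main}
\|\hat x^{[k+1]}-x^*\|^2<\vartheta\,\|\hat x^{[k]}-x^*\|^2
+\Bigl(8+32\hat\alpha^2L^2+\frac{32\hat\alpha L^2}{\delta}\Bigr)\Delta^2,
\end{equation}
where
\[
\vartheta=2\Bigl(1+\frac{\alpha\delta}{n}\Bigr)\Bigl(1-\frac{2\alpha\mu L}{n(\mu+L)}\Bigr)\in(0,1).
\]
\end{theorem}

\begin{proof}
Put $d_k=\|\hat x^{[k]}-x^*\|$, $\rho=1-\hat\alpha\mu$ and $\beta=1-2\hat\alpha\mu L/(\mu+L)$.

The secant slopes of $\nabla F$ lie in $[\mu,L]$, so for each $x$ we have $\nabla F(x)=h\,(x-x^*)$ with some $h\in[\mu,L]$. Since $\hat\alpha(\mu+L)<2$, we have $|1-\hat\alpha h|\le\rho$, that is,
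\begin{equation}\label{contraction}
\|x-\hat\alpha\nabla F(x)-x^*\|\le\rho\,\|x-x^*\| .
\end{equation}
By Lemma~\ref{lem}, with probability one all the countably many calls of Algorithm~1a terminate, and for $k\ge1$ every node holds $\hat x^{[k]}$. The inputs at step $k$ therefore have mean $\hat x^{[k]}-\hat\alpha\nabla F(\hat x^{[k]})$. Now \eqref{accuracy} and \eqref{contraction} give
\begin{equation}\label{linear}
d_{k+1}<\rho\,d_k+2\Delta .
\end{equation}
Since $2-\hat\alpha\mu>2L/(\mu+L)$, we have $\rho^2=1-\hat\alpha\mu(2-\hat\alpha\mu)<\beta$. In particular $\beta>0$. Squaring \eqref{linear} and using $(u+v)^2\le2u^2+2v^2$, we obtain
\begin{equation}\label{strong}
d_{k+1}^2<2\beta\,d_k^2+8\Delta^2 .
\end{equation}
This implies \eqref{main}, because $\vartheta=2(1+\hat\alpha\delta)\beta>2\beta>0$. Finally, the upper bound on $\delta$ equals $(1-2\beta)/(2\hat\alpha\beta)$, so it says exactly that $\vartheta<1$.
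\end{proof}

\begin{remark}[Step size]
The lower bound on $\alpha$ serves only to make $2\beta<1$. Inequality \eqref{linear} holds for all $0<\alpha\le2n/(\mu+L)$. Iterating it gives $\|x_i^{[k]}-x^*\|\le\rho^{k-1}d_1+2\Delta/(\hat\alpha\mu)$ for every node and every $k\ge1$.
\end{remark}

\begin{remark}[Vector variables]\label{rem:vector}
For $x\in\mathbb R^p$, run Algorithm~1a on each coordinate with level at most $\Delta/\sqrt p$, so that $\Delta$ still bounds the norm of the quantizer error. The error in \eqref{accuracy} then has Euclidean norm less than $2\Delta$.

Inequality \eqref{contraction} also remains true. If $F$ is $C^2$, the Jacobian of $x\mapsto x-\hat\alpha\nabla F(x)$ is symmetric with eigenvalues $1-\hat\alpha h$, $h\in[\mu,L]$, so this map is $\rho$-Lipschitz. For general $F$, convolve with a smooth probability density of small support, which preserves $\mu$ and $L$, and let the support shrink to the origin. The gradients converge pointwise, so the Lipschitz bound passes to the limit.

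Hence Theorem~\ref{thm} holds verbatim in $\mathbb R^p$. If each coordinate uses level $\Delta$, it holds with $p\Delta^2$ in place of $\Delta^2$. A factor of order $p$ is then unavoidable, since $x^*$ may lie at squared distance $p\Delta^2/4$ from the grid $\Delta\mathbb Z^p$.
\end{remark}

\begin{remark}[The first step]\label{rem:first}
For arbitrary initial values, \eqref{main} can fail at $k=0$ (see Section~\ref{sec:example}). It does hold if $\|x_i^{[0]}-\hat x^{[0]}\|\le4\Delta$ for all $i$, which is the disagreement that \citet{source} allow for $k\ge1$. In that case the mean input is within $4\hat\alpha L\Delta$ of $\hat x^{[0]}-\hat\alpha\nabla F(\hat x^{[0]})$, and Young's inequality gives
\[
d_1^2<2(\rho d_0+4\hat\alpha L\Delta)^2+8\Delta^2
\le2(1+\hat\alpha\delta)\beta\,d_0^2+32\Bigl(1+\frac1{\hat\alpha\delta}\Bigr)\hat\alpha^2L^2\Delta^2+8\Delta^2 .
\]
This is exactly \eqref{main}. Thus $\delta$ and the two terms absent from \eqref{strong} account for a disagreement that vanishes after the first step.
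\end{remark}

\section{Illustrative Example}\label{sec:example}

Let $n=3$ and $f_i(x)=\frac{w_i}{2}(x-c)^2$, with $(w_1,w_2,w_3)=(1,1,10)$ and a positive integer $c$. Then $x^*=c$ and $\mu=L=12$, and Theorem~\ref{thm} admits $\alpha\in(1/8,1/4)$. Take $\alpha=1/5$.

The factor in \eqref{linear} is $\rho=1/5$. The product-space factor of \citet{online} is $\max_i|1-\alpha w_i|=1$, which gives no contraction. It therefore matters that we apply the contraction to $F$, after using the agreement of the nodes.

Now start from the estimates $(2c,c,0)$. Then $d_0=0$, while the first inputs have mean $c+3c/5$. By \eqref{accuracy}, $d_1>3c/5-2\Delta$. For large $c$ this violates \eqref{main} at $k=0$, so the restriction to $k\ge1$ is necessary.

\section{Conclusions and Future Directions}

We proved the convergence theorem for QuAGD from two facts. The averaging protocol almost surely returns one common value within $2\Delta$ of the mean, and a gradient step on the global cost is a contraction. The termination argument is qualitative, which is all that the theorem requires. A natural next question is whether its two monotone quantities also give good bounds on the number of communication rounds.

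\end{document}
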